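# MSO-Definable Homeomorphisms of Cantor Space and of Cubes Are Rational

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular model checking has been extended from rational transition relations to the larger class definable in monadic second-order logic (MSO), with dynamical systems as an intended application. We ask whether the extension yields new continuous invertible systems. We prove that an injective MSO-definable function on infinite strings is rational if, and only if, its image is ω-regular and the topological closure of its graph is finite-to-one. Hence every MSO-definable homeomorphism between closed ω-regular sets is rational, and so is its inverse. For real maps, with coordinates written in a common integer base and read in parallel, we show that every continuous MSO-definable injection $[0,1]^d\to[0,1]^n$ is rational. So is every continuous monotone MSO-definable map of $[0,1]$ into itself. Finally, it is decidable whether a streaming string transducer defines a homeomorphism between two given closed ω-regular sets, or an embedding of a cube. In contrast, injectivity and surjectivity are each undecidable for total continuous MSO-definable functions on infinite strings.

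## 1 Introduction

In regular model checking [4], the configurations of a system are strings, sets of configurations are described by automata, and a step is described by a transducer. Classically the transducer makes one pass and writes its output from left to right, so the transition relation is *rational*. Rational relations can be inverted, and they map regular sets to regular sets. When the strings are infinite they can be read as digit expansions, and the method applies to maps of real space.

**Regular Relations.** Dave, Dohmen, Krishna and Trivedi [9] allow the transition relation to be *regular*, that is, MSO-definable. They show that these are the relations of nondeterministic streaming string transducers on infinite strings (ω-NSSTs), which may copy and reverse parts of their input. Bounded model checking remains decidable, but forward images need not be regular. As evidence of the additional power available for modelling dynamical systems, they give a transducer that squares the numbers $a_n=1-2^{-n}$, whose binary expansions are $1^n0^\omega$. Their partial function can be completed to a continuous system on the whole interval.

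**Example 1.** Let $\overline w$ be the bitwise complement of $w$. The following rules, with $n\ge1$, define a regular function:

$$
\begin{aligned}
0w&\mapsto 00w, & 1^n000\,w&\mapsto 1^{n-1}0^{n+1}\overline w, & 1^n001\,w&\mapsto 1^{n-1}0\,w,\\
1^\omega&\mapsto1^\omega, & 1^n01\,w&\mapsto 1^n0^{n+2}w .
\end{aligned}
$$

They describe a continuous surjection $G:[0,1]\to[0,1]$ with $G(a_n)=a_n^2$. On $[a_n,a_{n+1}]$, the map falls from $a_n^2$ to $a_{n-1}$ and then rises to $a_{n+1}^2$. The intervals $[a_{n-1},a_n^2]$ are disjoint, so $G$ is at most three-to-one. It is not rational, because the expansions $1^{n-1}0^n10^\omega$ of the squares do not form an ω-regular set.

**Invertible Systems.** Can the dips of $G$ be removed? More generally, is there a homeomorphism that is regular but not rational? The question matters for the proposed application, since the time-one map of a flow is a homeomorphism. Continuity alone does not force rationality, by Example 1. Nor does invertibility alone, since reversing the input up to its first separator is a regular involution. We show that the two properties together do force it, both on Cantor space and on cubes of every dimension.

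**Earlier Work.** On finite strings, rationality of a regular function is decidable. This is due to Filiot, Gauwin, Reynier and Servais [11], and Baschenis, Gauwin, Muscholl and Puppis [2] gave an elementary procedure. Their criteria are periodicity conditions on runs. We derive rationality from properties of the function and its image.

On infinite strings, Dave, Filiot, Krishna and Lhote [10] decide continuity of regular functions. Carton and Douéneau-Tabot [5] compute continuous rational functions by deterministic two-way machines. Grigorchuk, Nekrashevich and Sushchanskii [14] show that the homeomorphisms computed by deterministic one-way transducers form a group. The reversible transducers of [8] concern a different notion: their runs can be retraced, but their functions need not be injective. The work on real functions in [3, 6, 12, 17] treats synchronous automata and one-way transducers, and "regular" in [3, 6, 12] means synchronous. We know of no earlier study of regular homeomorphisms.

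**Contributions and Outline.** Section 2 fixes the models, and Section 3 gives a sufficient condition for rationality in terms of finitely many loops. Section 4 characterizes the injective regular functions that are rational (Theorem 1). Section 5 treats continuous maps on cubes, where connectedness replaces any assumption on the image (Theorem 2). In particular, no continuous monotone regular function on $[0,1]$ squares all the $a_n$. Section 6 gives the decision procedures, and the appendix proves the contrasting undecidability results.

## 2 Regular and Rational Functions

For a string $x$, we write $x[i,j)$ for the factor at positions $i,\dots,j-1$ and $x[i..]$ for the suffix starting at position $i\ge 0$. A string $uv^\omega$ is *ultimately periodic*, and $v^\omega$ is *periodic*. The *preperiod* of an ultimately periodic string $z$ is the least $m$ such that $z[m..]$ is periodic. Every eventual period of $z$ is a period of this suffix.

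The set $A^\omega$ carries the product topology. For a partial function $f:A^\omega\rightharpoonup B^\omega$, let $\overline f\subseteq A^\omega\times B^\omega$ be the closure of its graph. We call $\overline f$ *finite-to-one* if $\{x:(x,z)\in\overline f\}$ is finite for every $z$.

### 2.1 Functions on Infinite Strings

A *rational relation* is given by a Büchi automaton in which each transition either reads one letter or writes one letter. Every accepting run must do both infinitely often. Rational relations are effectively closed under inverse and composition, and they map ω-regular sets to ω-regular sets. It is decidable whether a rational relation is a function [13].

For a function, one may bound the number of consecutive writing transitions, because shortening such segments while preserving acceptance cannot change the output. Rational functions are therefore those of nondeterministic generalized sequential machines with Büchi acceptance. In particular they are regular.

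A *regular relation* is one defined by an MSO transducer with parameters, or equivalently by a copyless ω-NSST [9]. Regular relations are effectively closed under composition, and preimages of ω-regular sets are effectively ω-regular [7]. Functionality is decidable, and the regular functions are effectively those computed by the following machines [1, 9].

**Definition 1.** A *deterministic streaming transducer* is a complete deterministic automaton over $A$ with a finite set $X$ of string variables, initially empty. Each transition carries an update $\theta:X\to(X\cup B)^*$. Updates are *copyless*: each variable occurs at most once in all the strings $\theta(\xi)$ together.

Each accepting set of states is assigned a list $\xi_1\cdots\xi_n$ of distinct variables. Transitions inside that set fix $\xi_1,\dots,\xi_{n-1}$ and only append to $\xi_n$. If the states visited infinitely often form an accepting set, the output is the limit of the values of $\xi_1\cdots\xi_n$, provided this limit is infinite.

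Updates extend to morphisms that fix $B$. A path $\pi$ has a copyless update $\theta_\pi$, with $\theta_{\pi\pi'}=\theta_\pi\circ\theta_{\pi'}$. We use two standard facts.

**(P)** *A regular function maps ultimately periodic strings to ultimately periodic strings, effectively.* Indeed, let $\theta$ be the update of the cycle that the run eventually repeats, and write $\theta(\xi_n)=\xi_n\eta$. No variable repeats in $\theta^m(\xi_n)=\xi_n\,\eta\,\theta(\eta)\cdots\theta^{m-1}(\eta)$. So some $\theta^m(\eta)$ is free of variables, and from then on the same string is appended in every round.

**(W)** *Suppose a regular function maps each $x$ in its domain to $\mathtt c_1^{\kappa_1(x)}\cdots\mathtt c_r^{\kappa_r(x)}\#^\omega$. Then one can construct a Büchi automaton for its domain, with transition weights in $\mathbb N^r$, in which every accepting run on $x$ has total weight $\kappa(x)$.* Indeed, in an MSO transducer the number of copies of an input position that are labelled $\mathtt c_i$ is bounded and MSO-definable. Apply Büchi's theorem to inputs annotated with these numbers.

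### 2.2 Real Functions

Fix an integer base $b\ge2$. A string $x$ over $\{0,\dots,b-1\}^d$ is an *expansion* of the point

$$\operatorname{val}(x)=\sum_{i\ge0}x(i)\,b^{-i-1}\in[0,1]^d .$$

It is *canonical* if each coordinate is the lexicographically greatest expansion of its value. A point with a periodic expansion has no other expansion. This is because a number with two expansions has them in the forms $w\,a\,0^\omega$ and $w\,(a-1)\,(b-1)^\omega$ with $a>0$, and neither is periodic.

A set of points is *recognizable* if its expansions form an ω-regular set. A partial map $F:[0,1]^d\rightharpoonup[0,1]^n$ is *regular* (respectively *rational*) if its graph is the image under $\operatorname{val}$ of a regular (respectively rational) relation.

The *normalization* of a relation replaces both strings of every pair by canonical expansions. A Büchi automaton reading two strings in lockstep can check that one is the canonical form of the other. So normalization effectively preserves both classes of relations. Thus $F$ is regular or rational exactly when the function it induces on canonical expansions is.

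## 3 A Loop Criterion for Rationality

Repeating a suitable input loop repeats a bounded number of output factors. This is familiar from two-way transducers [2, 10]. We need a version that also permits deleting the loop and that depends regularly on the rest of the input.

**Definition 2.** A *template of rank $r\ge0$* is a string

$$t=\alpha_0\langle y_1\rangle\alpha_1\cdots\langle y_r\rangle\alpha_r ,$$

where $\alpha_0,\dots,\alpha_{r-1}\in B^*$, $\alpha_r\in B^\omega$, and each $\langle y_i\rangle$ is a single marker letter naming a string $y_i\in B^+$. Its *size* is $|y_1\cdots y_r|$. Put

$$t[k_1,\dots,k_r]=\alpha_0y_1^{k_1}\alpha_1\cdots y_r^{k_r}\alpha_r,\qquad t[k]=t[k,\dots,k].$$

Let $\beta_i=\alpha_iy_{i+1}^\omega$ for $i<r$, and let $\beta_r=\alpha_r$. The *limit* of $t$ is $\beta_0=\lim_k t[k]$. The template is *reduced* if $\beta_i\ne y_i^\omega$ for $1\le i\le r$.

**Lemma 1.** *Given a regular function $f$, one can compute $N,C\ge1$ and, for each string in $A^N$, a prefix $ue$ of it with $e\neq\varepsilon$ and a regular function $s\mapsto t_s$, such that:*

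1. *for all $k\ge0$, we have $ue^ks\in\operatorname{dom}f$ if, and only if, $t_s$ is defined;*
2. *each $t_s$ is a reduced template of size at most $C$, and $f(ue^ks)=t_s[k]$ for all $k\ge0$.*

We call these finitely many pairs $(u,e)$ the *basic loops* of $f$.

*Proof.* Take a deterministic streaming transducer for $f$, with set of transitions $\Gamma$. Colour a path $\pi$ by recording, for each variable $\xi$, the set of variables occurring in $\theta_\pi(\xi)$.

We use Zimin's nested repetitions [18]. Let $N_1=1$ and $N_{m+1}=N_m(|\Gamma|^{N_m}+1)$. Every path of length $N_m$ has nonempty factors $\pi_1,\dots,\pi_m$ with $\pi_{i+1}\in\pi_i\Gamma^*\pi_i$. This follows by induction, since a path of length $N_{m+1}$ contains two disjoint equal blocks of length $N_m$.

Take $N=N_m$ with $m$ greater than the number of colours. The run on any string in $A^N$ then has a factor $\pi\pi'\pi$ with the same colour as the nonempty path $\pi$. Let $u$ be the input up to the end of the first $\pi$, and let $e$ label the cycle $\pi'\pi$. Let $\sigma$ be the valuation after $u$, and put $\theta=\theta_{\pi'\pi}$.

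Let $X_0=\{\xi:\theta_\pi(\xi)\in B^*\}$. Every run ending in $\pi$ gives a variable of $X_0$ the same value. Hence $\sigma\theta^k(\xi)=\sigma(\xi)$ for $\xi\in X_0$ and $k\ge0$.

For $\xi\notin X_0$, the sets of variables in the strings $\theta_\pi(\xi)$ are nonempty and pairwise disjoint. Moreover $\theta_\pi(\theta(\xi))$ has the same variables as $\theta_\pi(\xi)$. So $\xi$ occurs in $\theta(\xi)$, and no other variable outside $X_0$ does. Write $\theta(\xi)=L\xi R$ with $L,R\in(B\cup X_0)^*$. By induction,

$$\sigma\theta^k(\xi)=\sigma(L)^k\,\sigma(\xi)\,\sigma(R)^k\qquad(k\ge0).$$

Now run the transducer on $s$ from the state reached by $u$. Initialize $\xi\in X_0$ to $\sigma(\xi)$, and $\xi\notin X_0$ to $\langle\sigma(L)\rangle\sigma(\xi)\langle\sigma(R)\rangle$, omitting markers of empty strings. This defines a regular function of $s$. By copylessness its outputs are templates of bounded size. They have all the required properties except that they may not be reduced.

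Suppose $i$ is least with $\beta_i=y_i^\omega$. If $i=r$, delete $\langle y_r\rangle$. If $i<r$, then $y_i^\omega$ also has period $|y_{i+1}|$, so it equals $y^\omega$ for its prefix $y$ of length $|y_iy_{i+1}|$. The strings $y_i^k\alpha_iy_{i+1}^k$ and $y^k\alpha_i$ are prefixes of $y^\omega$ of equal length. We may therefore replace $\langle y_i\rangle\alpha_i\langle y_{i+1}\rangle$ by $\langle y\rangle\alpha_i$.

This step preserves every $t[k]$, lowers the rank, and does not increase the size. Extended by the identity on reduced templates, it is a rational function on templates of size at most $C$. Composing with it $C$ times completes the construction. ∎

The next proof repeatedly deletes a loop near the start of the input, as in Jaffe's pumping characterization of regular languages [16].

**Lemma 2.** *Let $f$ be regular. Suppose that, for every basic loop, all templates $t_s$ have rank at most one and their limits form a finite set of ultimately periodic strings. Then $f$ is rational. A transducer can be computed from a bound on the preperiods of the limits and a common eventual period.*

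*Proof.* Let $D$ bound the preperiods and let $P\ge1$ be a common eventual period. The first $N$ letters of $x\in\operatorname{dom}f$ determine a basic loop and a factorization $x=ues$. Put $\delta(x)=us$, which is again in the domain. Let $\ell=|y|$ if $t_s=\alpha\langle y\rangle\beta$, and let $\ell=P$ if $t_s$ has rank zero. We claim that

$$f(x)[D+\ell\,..]=f(\delta(x))[D\,..].\tag{1}$$

In rank zero, $f(x)$ and $f(\delta(x))$ both equal the limit, which has period $P$ from position $D$.

In rank one, $f(x)=\alpha y\beta$ and $f(\delta(x))=\alpha\beta$. If $|\alpha|\le D$, both sides of (1) equal $\beta[D-|\alpha|\,..]$. Otherwise we use that $\alpha y^\omega$ has period $\ell$ from position $D$. This gives $(\alpha y)[D+\ell\,..]=\alpha[D\,..]$, and (1) follows.

Put $o(x)=f(x)[D,D+\ell)$. This string is nonempty, so iterating (1) gives

$$f(x)=f(x)[0,D)\;o(x)\;o(\delta(x))\;o(\delta^2(x))\cdots .$$

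The functions $o$ and $x\mapsto f(x)[0,D)$ take finitely many values. Each value is taken on an effectively ω-regular set, because $f$ and $s\mapsto t_s$ are regular.

Write $\delta^i(x)=w_i\,x[n_i..]$ with $|w_i|=N$, starting from $n_0=N$. We obtain $w_{i+1}$ by deleting the loop $e$ from $w_i$ and appending the next $|e|$ input letters, and $n_{i+1}=n_i+|e|$. A one-way transducer can thus keep $w_i$ in its state.

It first guesses and writes $f(x)[0,D)$. At each position $n_i$ it guesses and writes $o(w_i\,x[n_i..])$. Correctness of all guesses is an MSO property of the run, so a product with a Büchi automaton enforces it. ∎

## 4 Rationality of Invertible Regular Functions

**Theorem 1.** *An injective regular function $f:A^\omega\rightharpoonup B^\omega$ is rational if, and only if, its image is ω-regular and $\overline f$ is finite-to-one.*

Lemma 3 supplies necessity. For sufficiency, Lemma 4 bounds the ranks of the templates and Lemma 5 bounds their limits, so that Lemma 2 applies.

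**Lemma 3.** *If $f$ is an injective rational function, then $\overline f$ is effectively rational and is finite-to-one.*

*Proof.* Take a transducer for $f$ in which every state lies on an accepting run. Call a run from an initial state *proper* if it reads and writes infinitely often, whether or not it accepts. We show that $\overline f$ is the set of labels of proper runs, which is a rational relation.

Every finite prefix of a proper run extends to an accepting run, so its label lies in $\overline f$. Conversely, let $(x_n,f(x_n))\to(x,z)$. Passing to a subsequence, accepting runs for these pairs converge to an infinite run $\rho$. If $\rho$ is proper, its label is $(x,z)$.

Otherwise $\rho$ reaches a state on a cycle that only reads or only writes. If the cycle only reads $v$, injectivity forces every accepting continuation from that state to read $v^\omega$. If it only writes $y$, functionality forces every such continuation to write $y^\omega$. In either case $(x_n,f(x_n))$ is eventually constant, so $(x,z)$ labels an accepting run.

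Now suppose that proper runs with a common output $z$ have more distinct inputs than there are states. Choose one more run than there are states, with distinct inputs, and cut each just after its $j$-th output letter. For large $j$, none of the inputs read is a prefix of another. Two of the cut runs end in the same state. Completing them in the same way contradicts injectivity. ∎

We use the condition on $\overline f$ through the following observation, where $v,v'$ are nonempty.

**(★)** *If $\overline f$ is finite-to-one and $(w_0v^mw\,v'^\omega,z)\in\overline f$ for all $m$, then $v^{|v'|}w=w\,v'^{|v|}$.*

Indeed, two of these inputs coincide, so $wv'^\omega=v^\omega$. The two sides of the equation are prefixes of this string of equal length.

**Lemma 4.** *Let $f$ be injective and regular, with ω-regular image and with $\overline f$ finite-to-one. Then all templates of all basic loops have rank at most one.*

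The idea is that a regular image lets the repeated output factors vary independently. The condition on $\overline f$ forces each of them to be driven by its own input loop. Pumping these loops in step then produces a second preimage of some $f(ue^ks)$.

*Proof.* Suppose that $t=t_s$ has rank $r\ge2$ for the basic loop $(u,e)$. The strings $s$ giving rank at least two form an ω-regular set, so we may take $s$ ultimately periodic. By (P), so is $t$.

*Step 1: coordinates on the preimage.* Choose $\mu\ge1$ such that $\alpha_iy_{i+1}^\mu$ is not a prefix of $y_i^\omega$ for $1\le i<r$. This holds for all large $\mu$, because $t$ is reduced. Require also that each $y_i^\mu$ acts idempotently on the states of a deterministic Muller automaton for $\operatorname{im}f$. Since $t[\mu]\in\operatorname{im}f$, we get $t[\mu\mathbf k]\in\operatorname{im}f$ for every $\mathbf k\in\mathbb N_{>0}^r$.

The string $t[\mu\mathbf k]$ determines $\mathbf k$. Indeed, once $k_1,\dots,k_{i-1}$ are known, so is the suffix beginning with $y_i^{\mu k_i}$. Its longest common prefix with $y_i^\omega$ has length $\mu k_i|y_i|$ plus a finite constant independent of $\mathbf k$.

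Consequently $t[\mu\mathbf k]\mapsto\mathtt c_1^{k_1}\cdots\mathtt c_r^{k_r}\#^\omega$ is a function, and it is rational since $\alpha_r$ is ultimately periodic. Compose it with $f$ and apply (W). We obtain a weighted Büchi automaton $\mathcal A$ in which every accepting run on $x$ has weight $\kappa(x)$, where $f(x)=t[\mu\kappa(x)]$. Every vector in $\mathbb N_{>0}^r$ is the weight of an accepting run.

*Step 2: independent cycles have different first coordinates.* For a cycle $\gamma$ of nonzero weight, let $\operatorname{first}(\gamma)$ and $\operatorname{last}(\gamma)$ be the least and greatest indices at which its weight is nonzero. Let $\gamma,\gamma'$ be cycles with linearly independent weights, based at states visited by one accepting run. We claim that $\operatorname{first}(\gamma)\ne\operatorname{first}(\gamma')$.

Suppose both equal $j$. Let $v,v'$ be their labels, and assume that the base of $\gamma$ is visited no later than that of $\gamma'$. Inserting the cycles gives accepted strings

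$$x(m,n)=w_0\,v^m\,w\,v'^n\,w' .$$

The coordinates of $\kappa(x(m,n))$ below $j$ are constant, and coordinate $j$ tends to infinity with $n$. Hence $z=\lim_nf(x(m,n))$ exists and does not depend on $m$.

Thus $(w_0v^mw\,v'^\omega,z)\in\overline f$ for all $m$. By (★), $x(|v'|,0)=x(0,|v|)$. Comparing the weights of the two runs on this string contradicts linear independence.

*Step 3: a cycle for each coordinate.* Let $H\ge1$ bound every coordinate of the weight of every simple path and simple cycle of $\mathcal A$. Choose multiples $k_r,\dots,k_1$ of $H!$ such that

$$k_i>H\,(1+k_{i+1}+\dots+k_r)\qquad(1\le i\le r).$$

Take an accepting run $\rho$ of weight $\mathbf k$. A finite prefix carries all its weight. Repeatedly removing simple cycles from this prefix expresses $\mathbf k$ as the weight of a simple path plus the weights of simple cycles. Each of these cycles is based at a state visited by $\rho$.

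At most $k_{i+1}+\dots+k_r$ of the cycles have a nonzero coordinate above $i$. Together with the path, they contribute less than $k_i$ to coordinate $i$. So some cycle $\gamma_i$ has $\operatorname{last}(\gamma_i)=i$.

The weights of $\gamma_1,\dots,\gamma_r$ are linearly independent. By Step 2 the numbers $\operatorname{first}(\gamma_i)$ are distinct. Since $\operatorname{first}(\gamma_i)\le i$, induction gives $\operatorname{first}(\gamma_i)=i$. Therefore $\gamma_i$ has weight $h_i\in\{1,\dots,H\}$ in coordinate $i$ and zero elsewhere.

*Step 4: the contradiction.* The set $E=u(e^\mu)^+s$ is ω-regular, and $\kappa(ue^{\mu j}s)=(j,\dots,j)$. Let $j$ be a large multiple of $H!$. Insert $(j-k_i)/h_i$ consecutive copies of $\gamma_i$ into $\rho$, for each $i$. The resulting input $x$ has $\kappa(x)=(j,\dots,j)$. By injectivity, $x=ue^{\mu j}s\in E$.

For large $j$, the number of inserted copies of $\gamma_1$ exceeds the number of states of a Büchi automaton for $E$. We can therefore insert some $m>0$ further copies and remain in $E$. The new string has weight $(j+mh_1,j,\dots,j)$. As $r\ge2$, no string of $E$ has this weight. ∎

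**Lemma 5.** *Let $f$ be regular and fix a basic loop. One can decide whether the limits of its rank-one templates have bounded preperiods, and compute a bound if so. They do whenever $\overline f$ is finite-to-one.*

*Proof.* For $t_s$ of rank one, let $z_s$ be its limit and $m(s)$ the preperiod of $z_s$. The map $s\mapsto z_s$ is regular, and $z_s$ has eventual period $C!$. Thus $i<m(s)$ exactly when $z_s(j)\ne z_s(j+C!)$ for some $j\ge i$. It follows that $s\mapsto\mathtt c_1^{m(s)}\#^\omega$ is regular.

Apply (W) and remove the states that lie on no accepting run. Then $m$ is bounded exactly when no cycle has positive weight. In that case the sum of all transition weights is a bound.

Suppose that $\overline f$ is finite-to-one and that a positive cycle exists. It gives strings $s_n=wv^nw'$ with $m(s_n)$ strictly increasing. Let $z$ be a cluster point of the sequence $z_{s_n}$. If $t_{s_n}=\alpha\langle y\rangle\beta$, then $|\alpha|\ge m(s_n)$. So for every $k$, the strings $f(ue^ks_n)$ and $z_{s_n}$ agree on their first $m(s_n)$ letters. Hence $(ue^kwv^\omega,z)\in\overline f$ for every $k$.

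By (★), $s_{|e|}=e^{|v|}s_0$. Then

$$z_{s_{|e|}}=\lim_k f(ue^{k+|v|}s_0)=z_{s_0},$$

which contradicts $m(s_{|e|})>m(s_0)$. ∎

*Proof of Theorem 1.* A rational function has an ω-regular image, so Lemma 3 gives necessity.

For sufficiency, fix a basic loop. All ranks are at most one by Lemma 4. The limits of rank-one templates have eventual periods at most $C$ and, by Lemma 5, bounded preperiods. There are thus finitely many of them. If $t_s$ has rank zero, then $f(us)=f(ues)$, so $s=e^\omega$ by injectivity. This adds at most one limit, which is ultimately periodic by (P). Lemma 2 applies. ∎

**Corollary 1.** *For a continuous injective regular function $f$ with closed domain, the following are equivalent:*

1. *the image of $f$ is ω-regular;*
2. *$f$ is rational;*
3. *$f^{-1}$ is regular;*
4. *$f$ maps every ω-regular set to an ω-regular set.*

*In particular, the regular homeomorphisms of $A^\omega$ onto itself are rational and form a group.*

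*Proof.* The graph of $f$ is closed, so Theorem 1 gives (1) ⇒ (2). The closure properties of Section 2 give (2) ⇒ (3) ⇒ (4) ⇒ (1). ∎

**Corollary 2.** *Let $K\subseteq[0,1]^d$ be compact. A continuous injective regular map $F:K\to[0,1]^n$ is rational if, and only if, $F(K)$ is recognizable.*

*Proof.* Let $f$ be the induced injection on canonical expansions. Every $(x,z)\in\overline f$ satisfies $\operatorname{val}(x)\in K$ and $F(\operatorname{val}x)=\operatorname{val}z$. So $\overline f$ is at most $2^d$-to-one, and Theorem 1 applies. ∎

**Remark 1.** None of the three assumptions used for sufficiency in Theorem 1 can be dropped.

- *Regular image.* The squaring function of [9], extended by $1^\omega\mapsto1^\omega$, is injective and has a closed graph. It is not rational.
- *Finite-to-one closure.* The map $v\#w\mapsto\overleftarrow v\#w$ for $v\in\{0,1\}^*$, extended by the identity on $\{0,1\}^\omega$, is a regular bijection. Its closure contains $(v0^\omega,0^\omega)$ for every $v$, so it is not rational.
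- *Injectivity.* The rules $1^n00w\mapsto1^n0w$ and $1^n01w\mapsto1^n01^n0w$ for $n\ge0$, with $1^\omega\mapsto1^\omega$, define a continuous regular surjection that is at most two-to-one. The image of $1^*010^\omega$ is not ω-regular.

**Remark 2.** The one-way transducer in Corollary 1 may need nondeterminism, so the group properly contains that of [14] over the alphabet $\{0,1,2\}$. Adapting the doubling examples of [5, 10], consider the homeomorphism

$$0^{2k}1w\mapsto0^k1w,\qquad 0^{2k+1}1w\mapsto0^{2k+1}2w,\qquad 0^k2w\mapsto0^{2k}2w,\qquad 0^\omega\mapsto0^\omega .$$

After reading $0^{2k}$, a deterministic transducer can have written at most $k$ zeros. Its state would have to record the unbounded number still owed if the next letter is $2$.

## 5 Regular Maps on Cubes

On a cube, the assumption about the image in Corollary 2 holds automatically, and injectivity can be weakened. A *fibre* of $F$ is a set $F^{-1}(a)$.

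**Theorem 2.** *A continuous regular map $F:[0,1]^d\to[0,1]^n$ is rational in each of the following cases:*

1. *$d=1$ and every fibre is connected;*
2. *$d\ge2$ and every fibre has topological dimension at most $d-2$.*

*In particular, $F$ is rational if it is injective, if $d=n=1$ and it is monotone, or if $d\ge2$ and its fibres are countable.*

The proof first converts templates into continuous coefficient functions. It then shows that a template of rank at least two makes a fibre separate a subcube.

Write $Q=[0,1]^d$. Let $f$ be the total regular function that sends $x$ to the canonical expansion of $F(\operatorname{val}x)$, and fix a basic loop $(u,e)$ of $f$. For a finite string $w$, let $S_w:Q\to Q$ be the injective affine map with $S_w(\operatorname{val}s)=\operatorname{val}(ws)$. Put

$$F_k=F\circ S_u\circ S_e^k,\qquad c=F(\operatorname{val}(ue^\omega)).$$

**Lemma 6.** *There are continuous functions $g_1,\dots,g_C:Q\to\mathbb R^n$ such that*

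$$F_k(p)=c+\sum_{j=1}^C b^{-jk}g_j(p)\qquad(p\in Q,\ k\ge0).\tag{2}$$

*They have the following properties:*

- *(a) the rank of $t_s$ is the number of indices $j$ with $g_j(\operatorname{val}s)\neq0$;*
- *(b) if $g_j(p)\ne0$, then $g_i(p)\in\mathbb Q^n$ for every $i<j$;*
- *(c) $g_j\circ S_e=b^{-j}g_j$.*

*Proof.* Let $p=\operatorname{val}s$, and use the notation of Definition 2 for $t_s$. For $0\le i\le r$, put

$$z_i=\alpha_0y_1^k\cdots\alpha_{i-1}y_i^k\,\beta_i .$$

Then $z_r=f(ue^ks)$. Also $z_0$ is the limit of $t_s$, so $\operatorname{val}z_0=c$ by continuity. The string $z_{i-1}$ is obtained from $z_i$ by replacing the suffix $\beta_i$ with $y_i^\omega$. Hence

$$\operatorname{val}z_i-\operatorname{val}z_{i-1}=b^{-k|y_1\cdots y_i|}\,c_i,\qquad c_i=b^{-|\alpha_0\cdots\alpha_{i-1}|}\bigl(\operatorname{val}\beta_i-\operatorname{val}y_i^\omega\bigr).$$

Each $c_i$ is nonzero, because $\beta_i\ne y_i^\omega$ and a periodic expansion is the only expansion of its value. For $i<r$, the string $\beta_i$ is ultimately periodic, so $c_i\in\mathbb Q^n$. The lengths $|y_1\cdots y_i|$ increase strictly and lie in $\{1,\dots,C\}$. Summing over $i$ gives (2), with coefficients that satisfy (a) and (b).

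The equations (2) for $k=0,\dots,C-1$ form an invertible Vandermonde system. Each coefficient is therefore a fixed linear combination of the vectors $F_k(p)-c$. So it depends only on $p$, and does so continuously. Property (c) follows from uniqueness of the coefficients and $F_k\circ S_e=F_{k+1}$. ∎

*Proof of Theorem 2.* By (P), $c\in\mathbb Q^n$. The limits of the templates are expansions of $c$, so they form a finite set of ultimately periodic strings. By Lemma 2, it remains to exclude ranks above one.

Suppose such a rank occurs. By (a), there are $i<j$ and $p\in Q$ with $g_i(p)\ne0$ and $g_j(p)\ne0$. Choose them with $j$ as large as possible. By (c), both inequalities also hold at every $S_e^m(p)$, and the values of $g_i$ at these points are pairwise distinct. We may thus assume that $g_i(p)$ differs from the value of $g_i$ at each corner of $Q$. Define

$$V=\{q\in Q:\ g_j(q)\ne0\ \text{ and }\ g_l(q)=g_l(p)\text{ for all }l<j\}.$$

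The set $V$ contains $p$ and is open in $Q$. Indeed, each $q\in V$ has a connected neighbourhood on which $g_j\ne0$. There each $g_l$ with $l<j$ is continuous and, by (b), takes values in $\mathbb Q^n$. It is therefore constant on that neighbourhood.

On the closure $\overline V$, we still have $g_l=g_l(p)$ for $l<j$. In particular $\overline V$ contains no corner of $Q$. Also $g_i\ne0$ on $\overline V$, so maximality of $j$ gives $g_l=0$ there for all $l>j$. With $a=c+\sum_{l<j}g_l(p)$, equation (2) becomes

$$F_0=a+g_j\quad\text{on }\overline V .$$

On the boundary $\partial V=\overline V\setminus V$ we have $g_j=0$. Hence the fibre $F^{-1}(a)$ contains $S_u(\partial V)$, but it does not contain $S_u(p)$.

If $d=1$, then $\partial V$ has points on both sides of $p$. So the fibre is disconnected, contrary to assumption 1.

If $d\ge2$, then $Q\setminus\partial V$ is the disjoint union of the nonempty open sets $V$ and $Q\setminus\overline V$. A $d$-cube cannot be disconnected by a subset of dimension at most $d-2$ [15, Theorem IV 4 and its corollaries]. So $\partial V$, and hence the fibre, has dimension at least $d-1$. This contradicts assumption 2. ∎

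A rational map sends recognizable sets to recognizable sets, which gives the following.

**Corollary 3.** *Every continuous regular injection $[0,1]^d\to[0,1]^n$ has a recognizable image and a rational inverse. No continuous monotone regular map $[0,1]\to[0,1]$ agrees with squaring at all the points $1-2^{-m}$, $m\ge1$.*

**Remark 3.** Example 1 shows that finite fibres do not suffice when $d=1$. The map $(p_1,\dots,p_d)\mapsto G(p_1)$ has fibres of dimension $d-1$ and is not rational, so the bound $d-2$ is optimal.

## 6 Deciding Invertibility

We now show that the systems above can be recognized from their ω-NSSTs and converted to one-way form. Forward and backward images of ω-regular sets can then be computed as in classical regular model checking.

**Theorem 3.** *Given an ω-NSST $T$, each of the following is decidable:*

1. *whether $T$ defines an injective rational function;*
2. *whether $T$ defines a homeomorphism from $K$ onto $K'$, for given closed ω-regular sets $K$ and $K'$;*
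3. *for $T$ over digit alphabets, whether $T$ defines a continuous injection $[0,1]^d\to[0,1]^n$, and if so whether it is onto.*

*When such an injection is defined, one-way transducers for it and its inverse can be computed.*

*Proof.* (1) Check that $T$ defines a function $f$. For each basic loop, test that:

- no template has rank at least two;
- $t_s$ has rank zero only if $s=e^\omega$;
- the limits of rank-one templates have bounded preperiods.

The first two tests are inclusions of ω-regular sets, and the third is Lemma 5. By Theorem 1 and its proof, an injective rational function passes all three.

If $f$ passes, Lemma 5 and (P) supply the bounds that Lemma 2 needs to construct a one-way transducer for $f$. Injectivity of $f$ is then functionality of the inverse rational relation, which is decidable.

(2) By Corollary 1 we may reject unless (1) succeeds. Check that the domain is $K$ and the image is $K'$. Since $K$ is closed and $B^\omega$ is compact, $f$ is continuous exactly when $\overline f$ is a function. This is decidable by Lemma 3.

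(3) Let $f$ be the normalization of the relation defined by $T$. By Theorem 2 we may reject unless $f$ is an injective rational function defined on all canonical expansions. If it is, it represents an injection $F$ on the cube.

By compactness, the closure of the graph of $F$ is the image of $\overline f$ under $\operatorname{val}$. So $F$ is continuous exactly when the normalization of $\overline f$ is a function. This is again decidable by Lemma 3. Surjectivity is an equality of ω-regular sets. ∎

The procedure for (2) cannot be replaced by separate tests of injectivity and surjectivity. The following is proved in Appendix A.

**Proposition 1.** *For total continuous regular functions $A^\omega\to B^\omega$, injectivity and surjectivity are each undecidable.*

For these functions bijectivity is decidable by Theorem 3, since a continuous bijection between compact metric spaces is a homeomorphism. Injectivity alone becomes decidable for continuous regular real maps whose domain is a cube.

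## 7 Conclusion

Regular relations describe more continuous systems than rational relations do, and more invertible ones. They describe no additional homeomorphisms between closed ω-regular sets, and no additional embeddings of cubes. For such systems MSO can serve as a specification language that compiles into the classical framework.

The constant $N$ of Lemma 1 is non-elementary in the size of the transducer, and we leave the complexity of Theorem 3 open. It would also be useful to know for which compact recognizable domains, besides cubes, every continuous regular injection is rational.

## A Undecidability of Injectivity and Surjectivity

We prove Proposition 1 by reduction from Post's correspondence problem. An instance consists of morphisms $h_1,h_2:\Sigma^*\to\Sigma^*$, and a solution is a string $v\in\Sigma^+$ with $h_1(v)=h_2(v)$.

**Injectivity.** Let $A=\Sigma\cup\{\#_1,\#_2\}$ and $B=A\cup\{\#\}$. Put

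$$f(v\,\#_i\,w)=v\,\#\,h_i(v)\,\#\,w\qquad(v\in\Sigma^+,\ w\in A^\omega),$$

and let $f$ fix all other strings. A streaming transducer computes $f$ by copying $v$ while storing $h_1(v)$ and $h_2(v)$. Its output grows without any lookahead, so $f$ is continuous. Two distinct inputs have the same image exactly when they are $v\#_1w$ and $v\#_2w$ for a solution $v$.

**Surjectivity.** Let $B=\Sigma\cup\{\#\}$, extend $h_i$ by $h_i(\#)=\#$, and put

$$O_i=\bigcup_{v\in\Sigma^+}v\,\#\,h_i(v)\,\#\,B^\omega .$$

The instance has a solution exactly when $O_1\cap O_2\ne\emptyset$. We construct a total continuous regular function $f_i$ with image $B^\omega\setminus O_i$.

An input letter is a letter $a\in B$ together with an optional instruction. An instruction is *valid* if it selects a position of $h_i(a)$ and a different letter to put there. The function $f_i$ copies the underlying letters of its input. If they begin with $v\#$ for some $v\in\Sigma^+$, it also inserts a string $\eta$ just after this first $\#$.

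To obtain $\eta$, take the first valid instruction on $v\#$, cut $h_i(v\#)$ just after the selected position, and make the selected replacement. If there is no valid instruction, take $h_i(v\#)$ with its final $\#$ replaced by a fixed letter of $\Sigma$.

A streaming transducer builds $\eta$ in one variable while copying $v$, so $f_i$ is regular and continuous. The possible strings $\eta$ are exactly the nonempty prefixes of $h_i(v)\#$ with their last letter changed. Hence the image of $f_i$ is $B^\omega\setminus O_i$.

Finally, let $f$ use its first input letter to choose between $f_1$ and $f_2$, and apply the chosen function to the rest of the input. Its image is $B^\omega\setminus(O_1\cap O_2)$. So $f$ is surjective exactly when the instance has no solution. ∎
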